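\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\rF}{{\rm F}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Regularized Projection Matrix Approximation Reaches the Bayes Limit in Symmetric Block Models of Diverging Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regularized projection matrix approximation clusters a graph by fitting a rank-$K$ projection to its adjacency matrix under a convex entrywise penalty. We determine the best performance of this family of estimators in the assortative stochastic block model with $K$ equally likely communities, diverging degree and fixed signal-to-noise ratio. Fix $K\ge2$, $\varepsilon>0$ and any ratio, outside a countable set, at which recovery is possible. We construct a convex penalty, depending on the ratio but not on the graph, whose global minimizers come within $\varepsilon$ of the Bayes-optimal projection overlap and classification accuracy. This includes ratios below the Kesten--Stigum threshold. For $K=2$, an explicit polynomial together with a bounded penalty suffices at every ratio above the threshold. We also show that the posterior mean of the centered cluster matrix is asymptotically a multiple of a projection, and that exact nonnegativity or sparsity constraints make the overlap strictly suboptimal. The results concern global minimizers, and we do not claim that these can be computed efficiently.
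\end{abstract}

\end{frontmatter}

\section{Introduction}

In community detection, one observes the adjacency matrix $A$ of a graph on $n$ vertices and tries to recover a hidden partition into $K$ groups. The partition is encoded by the projection $X^*$ onto the span of the group indicators. Spectral clustering estimates $X^*$ by the element nearest to $A$ in the set $\mathcal P_K$ of rank-$K$ orthogonal projections. Zhai, Xu, Wu and Li~\cite{RPMA} proposed to improve this estimate by regularized projection matrix approximation (RPMA):
\begin{equation}\label{rpma}
\min_{X\in\mathcal P_K}\ \|A-X\|_\rF^2+\lambda\sum_{i,j}g(X_{ij}),\qquad g\in\mathcal G .
\end{equation}
Here $\mathcal G$ is the class of nonnegative convex functions with a Lipschitz derivative. They studied bounded, nonnegative and sparse penalties, and reported gains over spectral clustering and semidefinite programming.

This leaves open how good \eqref{rpma} can be, and which penalty is best. In a random graph model the benchmark is the Bayes estimator, an average over all $K^n$ labelings. Problem \eqref{rpma} looks much more limited. It sees the data only through $\ip AX$, and its only design choice is one function of one variable. We show that in the symmetric block model of diverging degree these restrictions cost nothing asymptotically. The argument has two parts.

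{\it Prescribing the rows:}
Write $X=UU^T/n$ with $U\in\R^{n\times K}$. A convex entrywise penalty can force the empirical law of the rows of $U$ to be close, up to an orthogonal map, to any compactly supported isotropic law. The penalty does not see the order of the rows, so the data alone decide which vertex receives which row.

{\it Rearranging the rows:}
Suppose that the prescribed law is that of the posterior membership vectors. Then the assignment of rows that maximizes $\ip AX$ is asymptotically the Bayes estimator.

We obtain three results. They hold at every signal-to-noise ratio at which recovery is possible, with at most countably many exceptions. Theorem~\ref{bayes} identifies the Bayes estimator as the solution of a rearrangement problem, and shows that its centered form is asymptotically a multiple of a projection. Theorem~\ref{main} shows that global minimizers of \eqref{rpma} can come arbitrarily close to it, for every fixed $K$. Theorem~\ref{two} does this with an explicit penalty when $K=2$.

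\subsection{Related works}

The bounded version of \eqref{rpma} appeared in~\cite{BPMA}. The analysis in~\cite{RPMA} concerns stationarity of limit points, and Liang and Zhai~\cite{LZ} added second-order conditions and stability for small $\lambda$. The Bayes limit was determined for two communities by Deshpande, Abbe and Montanari~\cite{DAM}, and for $K$ communities as a variational problem over matrices~\cite{LM,RMV}. Its reduction to a scalar problem was used as an ansatz in~\cite{LKZ}. We need this reduction and prove it, as we know of no proof for general $K$. For large $K$, exhaustive search detects communities below the Kesten--Stigum threshold~\cite{AS,BMNN}.

Less is known about estimators defined by optimization. For two communities, semidefinite programming approaches the detection threshold at large degree~\cite{MS}, but both it and maximum likelihood are predicted to have suboptimal accuracy~\cite{JMR}. In regression, tuned penalties can imitate Bayesian inference~\cite{AG}. The closest results concern the TAP free energy of the Gaussian two-class model. Its global minimizer is Bayes-optimal for sufficiently large signal~\cite{FMM}, and it has a Bayes-optimal local minimizer at every signal above the threshold~\cite{CFM}. We treat global minimizers, on graphs, for every $K$, down to the information-theoretic threshold.

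Several tools are borrowed. Lemma~\ref{overlap} is a matrix form of the arguments in~\cite{KXZ,EK}. The uniform concentration of free energies of many replicas, used for Proposition~\ref{rearr}, is an idea of Subag~\cite{Sub} and of Chen, Panchenko and Subag~\cite{CPS}. The Gaussian comparison in Theorem~\ref{two} is close to one in~\cite{CFM}. Proposition~\ref{rowlaw} is related in spirit to the reconstruction of generic point sets from unlabeled distances~\cite{BK}.

\section{Model and Penalties}

Throughout, $K\ge2$ and $\theta>0$ are fixed, $r=K-1$, and $n\to\infty$. Random error terms $o(1)$ tend to zero in probability. An estimator is any function of $A$, and $W_2$ is the quadratic Wasserstein distance.

\subsection{Block Model}

Choose $v_1,\dots,v_K\in\R^r$ with $\ip{v_a}{v_b}=K1_{a=b}-1$. They are the vertices of a simplex $\Delta$, and they satisfy $\sum_av_a=0$ and $K^{-1}\sum_av_av_a^T=I$. The labels $c_1,\dots,c_n$ are independent and uniform, and $S\in\R^{n\times r}$ has rows $s_i=v_{c_i}$. Given $S$, the edges are independent, there are no loops, and
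\[
\mathbb P(A_{ij}=1\mid S)=p+\theta\sqrt{p(1-p)/n}\,\ip{s_i}{s_j}.
\]
We allow any $p=p_n$ such that $D:=\sqrt{np(1-p)}\to\infty$. The Kesten--Stigum threshold is $\theta=1$. In Frobenius norm,
\begin{equation}\label{xstar}
X^*=(\one\one^T+SS^T)/n+o(1).
\end{equation}

We measure $X\in\mathcal P_K$ by its \emph{overlap} $\ip X{X^*}$, or equivalently by $\|X-X^*\|_\rF$. The \emph{accuracy} of a labeling is its fraction of correct labels, maximized over permutations of the $K$ names.

\subsection{Posterior Membership Law}

Let $s$ be uniform on $\{v_a\}$ and let $z\sim\mathcal N(0,I_r)$ be independent of it. For $\Gamma\succeq0$, put
\[
\psi(\Gamma)=\E\log\frac1K\sum_a\exp\Big(\ip{\Gamma s+\Gamma^{1/2}z}{v_a}-\tfrac12\ip{v_a}{\Gamma v_a}\Big),\qquad
m_\Gamma=\E[s\mid\Gamma^{1/2}s+z].
\]
Thus $\psi(\Gamma)$ is the relative entropy of $\Gamma^{1/2}s+z$ with respect to $\mathcal N(0,I)$. The I-MMSE identity~\cite{PV} states that $\nabla\psi(\Gamma)=\frac12\E\,m_\Gamma m_\Gamma^T$. It holds for every bounded signal in Gaussian noise.

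We call $\theta$ \emph{regular} if
\[
f(q)=\psi(\theta^2qI)-\theta^2rq^2/4,\qquad q\ge0,
\]
has a unique maximizer, which we then denote by $q$. Lemma~\ref{symmetry} shows that all but countably many $\theta$ are regular. For $K=2$, every $\theta$ is regular~\cite{DAM}. Let
\[
m_*=m_{\theta^2qI},\qquad \mu=\text{law of }m_*,\qquad
\alpha=\E\max_a\frac{1+\ip{m_*}{v_a}}K .
\]
The fractions in the last expression are the posterior probabilities of the $K$ classes. Stationarity and symmetry give $\E\,m_*m_*^T=qI$, so $q<1$. When $q>0$, the law $\mu$ has a positive density on the interior of $\Delta$.

The posterior mean is strictly better than the best linear estimator, so $\E\,m_{\gamma I}m_{\gamma I}^T\succ\frac{\gamma}{1+\gamma}I$ for $\gamma>0$. Hence $q>1-\theta^{-2}$ for $\theta>1$. For comparison, $(1-\theta^{-2})_+$ is the squared overlap of the leading eigenvectors under Gaussian noise~\cite{BGN}. Also $f(1)\ge\theta^2r/4-\log K$, so $q>0$ whenever $\theta^2>4\log K/(K-1)$. For $K\ge11$, this range extends below the Kesten--Stigum threshold.

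\subsection{Row-Law Penalty}

A probability law $\nu$ on $\R^K$ is \emph{isotropic} if $\int uu^Td\nu=I$. If $X=UU^T/n\in\mathcal P_K$, the empirical law $\nu_U$ of the rows of $U$ is isotropic. Write $g_{-B,B}(t)=(|t|-B)_+^2$ for the bounded penalty of~\cite{RPMA}.

\begin{proposition}\label{rowlaw}
Let $\nu$ be a compactly supported isotropic law on $\R^K$. There is $B$ such that, for every $\eta>0$, some $G\in\mathcal G$ has the following property. Let $n$ be large, let $\lambda\ge1$, and let $A$ be any symmetric matrix with entries in $[0,1]$. Then every global minimizer of \eqref{rpma} with
\begin{equation}\label{pen}
g(t)=G(nt)+n^3g_{-B,B}(nt)
\end{equation}
can be written as $UU^T/n$, where $W_2(\nu_U,\nu)\le\eta$ and all rows of $U$ have squared norm at most $B+1$.
\end{proposition}

All proofs are given in the Appendix. Here the function $G$ confines the entries of $nX$ to the inner products of a generic finite set of vectors, and a rank argument shows that the rows must then come from that set. Convexity is no obstacle, because $\sum X_{ij}^2$ is constant on $\mathcal P_K$.

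For $q>0$ we use the isotropic law
\[
\nu_*=\text{law of }(1,\ m_*/\sqrt q).
\]
To \emph{decode} $X\in\mathcal P_K$, choose a factorization $X=UU^T/n$ that minimizes $W_2(\nu_U,\nu_*)$. Then give vertex $i$ a label $a$ that maximizes $\ip{u_i}{(0,v_a)}$.

\subsection{Moment Penalty}

For $K=2$ there is an explicit alternative. Let $\zeta=\tanh(\theta^2q+\theta\sqrt q\,z)$ and
\[
V_k(t)=\sum_{j=1}^k\frac{t^{2j}}{2j(2j-1)\,\E\zeta^{2j}} .
\]
With $B=2+1/q$, set
\begin{equation}\label{pen2}
\lambda g(t)=\frac{2D}{\theta qn^2}\,V_k\big(q(nt-1)\big)+n^3g_{-B,B}(nt).
\end{equation}
This function is convex. It agrees with a member of $\mathcal G$ on $[-1,1]$, which contains every entry of a projection.

\section{Optimality under Rearrangement}

Put $Y=(A-p(\one\one^T-I))/D$ and define $W$ by
\begin{equation}\label{spike}
Y=\theta SS^T/n+W .
\end{equation}
In the \emph{Gaussian model}, $W$ is replaced by $(W_0+W_0^T)/\sqrt{2n}$, where $W_0$ has independent standard Gaussian entries. The log-likelihood ratio of a label matrix $\sigma\in\{v_1,\dots,v_K\}^n$ is then
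\[
H(\sigma)=\frac\theta2\ip Y{\sigma\sigma^T}-\frac{\theta^2}{4n}\|\sigma^T\sigma\|_\rF^2 .
\]

\subsection{Posterior Overlap}

For a fixed matrix $h\succeq0$, suppose that we also observe $y_i=hs_i+h^{1/2}z_i$, with independent standard Gaussian $z_i$. Let $P_y$ be the law of $S$ given $y$, and put
\[
Z=\int e^{H}dP_y,\qquad R=S^T\sigma/n,\qquad
F_h(Q)=\psi(h+\theta^2Q)-\psi(h)-\frac{\theta^2}4\|Q\|_\rF^2 .
\]
Let $\mathcal M_h$ be the set of maximizers of $F_h$ over $Q\succeq0$.

\begin{lemma}\label{overlap}
In the Gaussian model, $n^{-1}\log Z\to\max F_h$ in probability. For each $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, the posterior mass of
\[
\{\sigma:\ {\rm dist}((RR^T)^{1/2},\mathcal M_h)\ge\varepsilon\}
\]
is at most $e^{-cn}$. If $h\succ0$, the same holds with $R$ in place of $(RR^T)^{1/2}$. These conclusions persist if the model has parameter $\theta_n\to\theta$.
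\end{lemma}

The next lemma explains why a projection is the right object to estimate: all $r$ community directions are recovered equally well.

\begin{lemma}\label{symmetry}
All but countably many $\theta$ are regular. If $\theta$ is regular, then $\mathcal M_0=\{qI\}$.
\end{lemma}

The following standard estimates carry these facts over to the graph.

\begin{lemma}\label{univ}
Fix a bound on the entries of all vectors and matrices $u,v,m$ below.
\begin{enumerate}
\item[(a)] There is $C$ such that, for each fixed $\rho>0$, in either model and with probability tending to one, $|u^TWv|+|u^TYv|\le C\rho^{1/4}n$ for all $u,v$ with $\|v\|^2\le\rho n$.
\item[(b)] Let a set $\mathcal A\subset\R^{n\times r}$ and a function $\phi$ on it, bounded above, depend only on $S$. Fix $\beta>0$. In both models, $\sup_{m\in\mathcal A}\{\beta\ip W{mm^T}/n+\phi(m)\}$ differs by $o(1)$ from its conditional mean given $S$ in the Gaussian model. If $|\mathcal A|=e^{O(n)}$, the same holds for $n^{-1}\log\sum_{\mathcal A}\exp(\beta\ip W{mm^T}+n\phi(m))$.
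\item[(c)] If $\theta$ is regular, then $\Sigma=\E[SS^T\mid A]/n$ satisfies $\E\|\Sigma\|_\rF^2\to rq^2$.
\end{enumerate}
\end{lemma}

\subsection{Rearrangement Principle}

Let $\theta$ be regular and $q>0$. Fix deterministic matrices $m^0\in\R^{n\times r}$ whose rows lie in $\Delta$ and have empirical law tending to $\mu$. Let $\mathcal O$ be the set of row permutations of $m^0$, and define
\[
\mathcal E(m)=\frac\theta{2n}\ip Y{mm^T}.
\]
On $\mathcal O$, maximizing $\mathcal E$ is the same as maximizing $\ip A{mm^T}$.

\begin{proposition}\label{rearr}
Let $\theta$ be regular and $q>0$. For every $\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one, every $m\in\mathcal O$ with $\mathcal E(m)\ge\max_{\mathcal O}\mathcal E-\eta$ satisfies
\[
\big|\,\|S^Tm/n\|_\rF^2-rq^2\big|\le\varepsilon .
\]
Moreover, $\max_{\mathcal O}\mathcal E\ge\theta^2r(q-q^2/2)-o(1)$.
\end{proposition}

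The proof bounds from below the posterior weight of the labelings scattered around $m$. On the exponential scale, this bound is $\mathcal E(m)$ plus a term that is nearly the same for all $m\in\mathcal O$. A near-maximizer therefore carries almost as much weight as the Bayes estimator, and Lemma~\ref{overlap} determines its overlap.

\section{Bayes Optimality for RPMA}

Let $\widehat m$ maximize $\ip A{mm^T}$ over $\mathcal O$, and put
\[
X^\circ=(\one\one^T+\widehat m\widehat m^T/q)/n .
\]
This matrix is within $o(1)$ of $\mathcal P_K$. We first show that no estimator improves on it.

\begin{theorem}\label{bayes}
Let $\theta$ be regular and $q>0$.
\begin{enumerate}
\item[(i)] $\E[X^*\mid A]=(\one\one^T+\widehat m\widehat m^T)/n+o(1)$ in Frobenius norm.
\item[(ii)] Every estimator $X\in\mathcal P_K$ satisfies
\[
\ip X{X^*}\le1+rq-\tfrac q2\|X-X^\circ\|_\rF^2+o(1).
\]
\item[(iii)] Every estimator of the labels has accuracy at most $\alpha+o(1)$. The labels $\arg\max_a\ip{\widehat m_i}{v_a}$ have accuracy $\alpha+o(1)$.
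\end{enumerate}
If instead $\theta$ is regular and $q=0$, every estimator has accuracy $1/K+o(1)$.
\end{theorem}

Our main result is that RPMA comes arbitrarily close to both bounds.

\begin{theorem}\label{main}
Let $K\ge2$, let $\theta$ be regular with $q>0$, and let $\varepsilon>0$. There are $G\in\mathcal G$ and $B$, depending only on $K,\theta,\varepsilon$, with the following property. Use the penalty \eqref{pen} with any $\lambda\ge1$. Then, with probability tending to one, every global minimizer $\widehat X$ of \eqref{rpma} satisfies
\begin{equation}\label{goal}
\ip{\widehat X}{X^*}\ge1+rq-\varepsilon,\qquad\|\widehat X-X^\circ\|_\rF\le\varepsilon,
\end{equation}
and its decoded labels have accuracy at least $\alpha-\varepsilon$.
\end{theorem}

\begin{theorem}\label{two}
Let $K=2$, $\theta>1$ and $\varepsilon>0$. For every fixed $k\ge k_0(\theta,\varepsilon)$, the conclusions of Theorem~\ref{main} hold for the penalty \eqref{pen2}.
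\end{theorem}

The constraints in~\cite{RPMA} are modeled on $X^*$. The best estimator of $X^*$ violates all three of them.

\begin{corollary}\label{hard}
Let $\theta$ be regular, $q>0$ and $\rho>0$. There is $c>0$ such that an estimator $X\in\mathcal P_K$ has overlap at most $1+rq-c+o(1)$ if it is entrywise nonnegative, or has all entries at most $(K+o(1))/n$, or has at least $\rho n^2$ zero entries.
\end{corollary}

\section{Conclusion}

In the symmetric block model of diverging degree, at regular signal-to-noise ratios where recovery is possible, convex entrywise regularization brings projection approximation arbitrarily close to the Bayes estimator. The penalty should imitate the distribution of posterior memberships, which differs from that of the true labels.

The results have several limits. The penalty depends on $\theta$. For $K\ge3$ it comes from a compactness argument, and we give no bound on its curvature. We do not show that the algorithms of~\cite{RPMA} reach a global minimizer, and below the Kesten--Stigum threshold no efficient algorithm is expected to do so. Unequal communities, bounded degrees and the exceptional values of $\theta$ are not covered.

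\appendix

\section{Proof of Proposition~\ref{rowlaw}}

{\it A generic alphabet.}
Let $\nu$ be supported in the ball of radius $\rho$, and put $B=(\rho+1)^2+1$. Quantize $\nu$, add a few atoms of small weight, and apply a linear map close to $I$. This gives an isotropic law $\nu_0=\sum_{a=1}^Nw_a\delta_{z_a}$ with $w_a>0$, $|z_a|<\rho+1$ and $W_2(\nu_0,\nu)<\eta/2$, such that the pairs $(1,z_az_a^T)$ span $\R\times{\rm Sym}_K$.

By the spanning property, any small change of the $z_a$ can be compensated by a small change of the weights. We may therefore assume that all coordinates of the $z_a$ are algebraically independent over $\mathbb Q$. The numbers $t_{ab}=\ip{z_a}{z_b}$, $a\le b$, are then distinct and nonzero. Let $\mathcal T$ be the set of these numbers.

{\it Rigidity.}
Let $\nu'$ be a compactly supported isotropic law with $\ip u{u'}\in\mathcal T$ for all $u,u'$ in its support. We claim that an orthogonal map sends this support into $\{z_a\}$.

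Only finitely many distances occur, so the support is a finite set $u_1,\dots,u_d$. Write $\ip{u_i}{u_j}=t_{a(i,j)b(i,j)}$. Define a linear map on symmetric $N\times N$ matrices by $\mathcal L(T)_{ij}=T_{a(i,j)b(i,j)}$. For $T_*=(t_{ab})$, the matrix $\mathcal L(T_*)$ is the Gram matrix of the $u_i$ and has rank $K$. Its minors are integer polynomials in the coordinates of the $z_a$, so those of order $K+1$ vanish identically. Let $k_j$ be the largest rank of $\mathcal L(T)$ over $T\succeq0$ of rank at most $j$. Then $1\le k_1\le\dots\le k_K=K$.

Suppose that $k_1\ge2$. Then $k_j=k_{j+1}$ for some $j<K$. Let $T_0$ attain $k_j$. For every $x\in\R^N$ and $t>0$, the matrix $\mathcal L(T_0)+t\mathcal L(xx^T)$ has rank at most $k_j$. The first-order term of its Schur complement shows that $c^T\mathcal L(xx^T)c=0$ for all $c\in\ker\mathcal L(T_0)$. By linearity $c^T\mathcal L(T_*)c=0$, so $c\in\ker\mathcal L(T_*)$. Since $k_j\le K$, the two kernels coincide. Such $T_0$ are dense among positive semidefinite matrices of rank at most $j$. Hence every $\mathcal L(T)$ annihilates $\ker\mathcal L(T_*)$.

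Take $u_i$ of largest norm. The value $|u_i|^2$ occurs only once in row $i$ of the Gram matrix, so some $\mathcal L(T)$ has $e_i^T$ as its $i$th row. Thus $u_i$ takes part in no linear relation among the $u_j$, and some vector $x$ satisfies $\ip x{u_j}=1_{i=j}$. Isotropy gives $x=\nu'(\{u_i\})u_i$. So $u_i$ is orthogonal to the other $u_j$, which contradicts $0\notin\mathcal T$.

Therefore $k_1=1$. The entries $\omega_{ij}$ of $\mathcal L(xx^T)$ are quadratic monomials in $x$ with $\omega_{ij}^2=\omega_{ii}\omega_{jj}$. If some $\omega_{ii}$ is not a square, then all entries are the same monomial, which contradicts $K\ge2$. Hence $\omega_{ij}=x_{a(i)}x_{a(j)}$ for some map $a(\cdot)$. So $(u_i)$ and $(z_{a(i)})$ have the same Gram matrix, and the claim follows.

{\it The penalty.}
Choose smooth $G_0,G_1\ge0$ with bounded second derivatives, such that $G_0$ vanishes exactly on $\mathcal T$ and $G_1(t_{ab})=1_{a=b}/w_a$. A law on $\{z_a\}$ with weights $w'_a$ has
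\[
\iint G_1(\ip u{u'})=\sum_a(w_a')^2/w_a\ge1,
\]
with equality only for $w'=w$.

For $L$ large, every isotropic law in the ball of radius $\sqrt{B+1}$ with $\iint(G_1+LG_0)\le1+1/L$ is within $\eta/2$ of an orthogonal image of $\nu_0$. Indeed, any limit of such laws as $L\to\infty$ has $\iint G_0=0$ and $\iint G_1\le1$, and so is such an image. Fix this $L$. Let $G(t)=G_1(t)+LG_0(t)+Ct^2$, with $C$ large enough that $G$ is convex. The last term adds a constant to \eqref{rpma}, so we drop it.

Take $n$ rows from $\{z_a\}$ with frequencies $w_a+O(1/n)$, and make them isotropic by a linear map $I+O(1/n)$. The resulting projection has $n^{-2}\sum g(X_{ij})=1+O(1/n)$. Since $|\ip AX|\le n\sqrt K$ on $\mathcal P_K$ and $\lambda\ge1$, every minimizer has $n^{-2}\sum g(\widehat X_{ij})\le1+O(1/n)$. The bounded penalty then gives $n\widehat X_{ii}\le B+1$, and the choice of $L$ completes the proof. \qed

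\section{Proofs of Lemmas~\ref{overlap}--\ref{univ}}

We often use the Nishimori identity: given the observations, $S$ and independent posterior samples are exchangeable.

\subsection{Proof of Lemma~\ref{overlap}}

{\it Lower bound.}
Fix $Q\succeq0$. Observe \eqref{spike} with $\theta\sqrt t$ in place of $\theta$, together with $y$ and an independent linear observation with matrix $(1-t)\theta^2Q$. Let $n\varphi(t)$ be the expected logarithm of the corresponding partition function with prior $P_y$. Then $\varphi(0)=\psi(h+\theta^2Q)-\psi(h)$. The I-MMSE and Nishimori identities give
\[
\varphi'(t)=\tfrac{\theta^2}4\E\|R\|_\rF^2-\tfrac{\theta^2}2\E\ip QR\ge-\tfrac{\theta^2}4\|Q\|_\rF^2 ,
\]
where $R$ is evaluated at a posterior sample. Hence $n^{-1}\E\log Z\ge\max F_h$.

{\it Upper bound.}
Condition on $S$ and $y$. Let $Z_M$ be the part of $Z$ on which $R=M$. There are at most $(n+1)^{K^2}$ values of $M$. Write $M=OQ$, with $O$ orthogonal and $Q=(M^TM)^{1/2}$.

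The Gaussian processes $\frac\theta2\ip W{\sigma\sigma^T}$ and $\theta\sum_i\ip{Q^{1/2}z'_i}{\sigma_i}$, with fresh standard Gaussian $z_i'$, have covariances
\[
C(\sigma,\sigma')=\tfrac{\theta^2n}2\|\sigma^T\sigma'/n\|_\rF^2,\qquad
C'(\sigma,\sigma')=\theta^2n\ip Q{\sigma^T\sigma'/n}.
\]
On $\{R=M\}$, $H$ equals the first process, minus half its variance, plus $\theta^2n\|M\|_\rF^2/2$. Interpolate from the second process to the first, always subtracting half the variance. By Gaussian integration by parts, the derivative of the expected log-partition function is an average of $(C'-C)/2$. It is therefore at most $\theta^2n\|Q\|_\rF^2/4$.

Next add $\theta^2\sum_is_i^TM\sigma_i-\theta^2n\|M\|_\rF^2=0$ to the exponent, and drop the constraint $R=M$. We obtain
\[
\frac1n\E_W\log Z_M\le-\frac{\theta^2}4\|M\|_\rF^2+\frac1n\sum_i\E_z\log L_{y_i}(\theta Q^{1/2}O^Ts_i+z).
\]
Here $L_y$ is the conditional density of $\theta Q^{1/2}s+z$ given $y$, relative to $\mathcal N(0,I)$. The summands are bounded and equicontinuous functions of $M$. By the law of large numbers and the chain rule for relative entropy, the right side converges uniformly to the continuous function
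\[
F_h(OQO^T)-\mathcal D(M),\qquad OQO^T=(MM^T)^{1/2}.
\]
The term $\mathcal D(M)\ge0$ is the mean relative entropy, given $y$, of $\theta Q^{1/2}O^Ts+z$ with respect to $\theta Q^{1/2}s+z$. If $\mathcal D(M)=0$, then $Q^{1/2}(O^T-I)\E[s\mid y]=0$ almost surely. For $h\succ0$ these conditional means span $\R^r$, so $M=Q$.

Each $\log Z_M$ is $O(\sqrt n)$-Lipschitz in $W_0$. By Gaussian concentration and a union bound, the upper bound holds for all $n^{-1}\log Z_M$ at once, up to $o(1)$. In particular $n^{-1}\log Z\le\max F_h+o(1)$. Since $|\log Z|\le Cn(1+\|W\|)$, the lower bound on the mean now gives convergence in probability. The bounds on posterior mass follow by compactness. All estimates are locally uniform in $\theta$. \qed

\subsection{Proof of Lemma~\ref{symmetry}}

A maximizer $Q$ of $F_h$ equals $Q':=2\nabla\psi(h+\theta^2Q)$, because the derivative of $F_h$ in the feasible direction $Q'-Q$ is $\theta^2\|Q'-Q\|_\rF^2/2$. In particular $Q\preceq I$.

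The value $\Phi=\max F_0=\max_\Gamma\{\psi(\Gamma)-\|\Gamma\|_\rF^2/(4\theta^2)\}$ is convex in $\theta^{-2}$. It is thus differentiable outside a countable set. Fix a point of differentiability. Each maximizer gives a supporting line, so all elements of $\mathcal M_0$ have the same Frobenius norm $\varrho$.

Let $Q_1,Q_2\in\mathcal M_0$. For $E\succ0$, uniformly on bounded sets,
\[
F_{tE}(Q)+\psi(tE)=F_0(Q)+t\ip E{\nabla\psi(\theta^2Q)}+o(t).
\]
As $t\downarrow0$, the sets $\mathcal M_{tE}$ therefore accumulate only at maximizers of $\ip E\cdot$ on $\mathcal M_0$. Since $\mathcal M_0$ lies on a sphere, $Q_j$ is the only maximizer of $\ip{Q_j}\cdot$ on it. Taking $E$ close to $Q_j$, we find arbitrarily small $h_j\succ0$ for which $\mathcal M_{h_j}$ is arbitrarily close to $Q_j$.

In the Gaussian model, take independent side observations $y^1,y^2$ with these matrices, and put
\[
\Sigma_j=\E[SS^T\mid Y,y^j]/n,\qquad\Sigma_{12}=\E[SS^T\mid Y,y^1,y^2]/n .
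\]
The pair $(y^1,y^2)$ is equivalent to one observation with matrix $h_1+h_2$. For each of the three posteriors, the mean squared Frobenius norm of the matrix above equals $\E\|R\|_\rF^2$. Let $n\to\infty$ and then $h_1,h_2\to0$. By Lemma~\ref{overlap}, all three mean squared norms tend to $\varrho^2$. Since $\Sigma_j$ is a conditional expectation of $\Sigma_{12}$, it follows that $\E\|\Sigma_1-\Sigma_2\|_\rF^2\to0$.

On the other hand, $S^T\Sigma_jS/n$ is the posterior average of $RR^T$, which tends to $Q_j^2$. Hence $Q_1=Q_2$. The permutations of the $v_a$ preserve $F_0$ and act irreducibly on $\R^r$, so the unique maximizer is a multiple of $I$.

Thus every point of differentiability is regular, and there $\Phi=\max f$. By continuity, $\Phi=\max f$ for all $\theta$. If $f$ has a unique maximizer, then $\max f$ is differentiable by the envelope theorem, and the preceding argument applies. \qed

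\subsection{Proof of Lemma~\ref{univ}}

In the graph, given $S$, the entries $W_{ij}$ with $i<j$ are independent and centered. They are bounded by $1/D$ and have variance $(1+O(1/D))/n$. In both models the diagonal contributes $o(n)$ to all quadratic forms below.

(a) Fix $\tau>0$. Let $u\in\{\pm1\}^n$, and let $v\in\{0,\pm1\}^n$ have at most $\tau n$ nonzero entries. Bernstein's inequality, or the Gaussian tail bound, and a union bound give $|u^TWv|\le C\sqrt\tau\,n$ for all such pairs. Convexity extends this to bounded entries. Split a general $v$ at the level $\rho^{1/4}$. Its large part has at most $\sqrt\rho\,n$ nonzero entries, and the bound for $W$ follows. Finally, $Y-W$ has bounded operator norm.

(b) The first three derivatives of the normalized log-sum in any one entry $W_{ij}$ are $O(1/n)$. Replacing the entries by Gaussians one at a time changes its mean by $O(1/D+n^{-1/2})$. The Efron--Stein inequality bounds its conditional variance by $O(1/n)$.

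For the supremum, round the entries of $m$ to a grid of mesh $\tau$, and give each grid point the supremum of $\phi$ over its preimage. By (a), the error is $O(\tau)$. In the Gaussian model it is also $O(\tau)$ in mean. The resulting set has size $e^{O(n)}$. Its maximum is approximated within $O(1/b)$ by $1/b$ times the normalized log-sum with parameters $b\beta$ and $b\phi$. Let $n\to\infty$, then $b\to\infty$, then $\tau\to0$.

(c) Relative to the graph with constant edge probability $p$, the likelihood of $\sigma$ is $\prod_{i<j}(1+\theta Y_{ij}\ip{\sigma_i}{\sigma_j})$. We have $|Y_{ij}|\le1/D$ and $\E[Y_{ij}^2\mid S]=(1+o(1))/n$. By Bernstein's inequality, $\sum_{i<j}Y_{ij}^2\ip{\sigma_i}{\sigma_j}^2$ deviates from its mean by $\tau n$ with probability at most $2e^{-c_\tau nD^2}$. A union bound and a Taylor expansion show that the log-likelihood is $H(\sigma)+o(n)$, uniformly in $\sigma$.

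Apply (b) to all labelings, and to those with $|\|R\|_\rF^2-rq^2|\ge\varepsilon$. By Lemmas~\ref{overlap} and~\ref{symmetry}, $\|R\|_\rF^2\to rq^2$ under the graph posterior. Finally, $\E\|\Sigma\|_\rF^2=\E\|R\|_\rF^2$. \qed

\section{Proof of Proposition~\ref{rearr}}

By Lemma~\ref{univ}(b), applied to $\mathcal O$ and to its subset with the wrong overlap, it suffices to treat the Gaussian model. We work on the event $\|Y\|\le C$. Let $\pi$ be the posterior given $Y$, and let $Z=K^{-n}\sum_\sigma e^{H(\sigma)}$.

{\it Step 1: a pilot estimator.}
Add side observations $y$ with matrix $h_nI$, and let $\pi'$ be the posterior given $(Y,y)$. By Lemmas~\ref{overlap} and~\ref{symmetry}, we can let $h_n\downarrow0$ so slowly that $R\to qI$ under $\pi'$. We can also require this, uniformly, for the systems obtained by deleting at most $2\sqrt n$ vertices, whose parameters tend to $\theta$. Note that
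\begin{equation}\label{density}
\pi'(\sigma)/\pi(\sigma)\le\exp\Big(2\sqrt r\sum_i|y_i|\Big)=e^{o(n)} .
\end{equation}

Split the vertices into blocks of sizes between $\sqrt n$ and $2\sqrt n$. For a block $\mathcal I$ and $j\notin\mathcal I$, let $m_j^{\mathcal I}$ be the posterior mean of $s_j$ in the system without $\mathcal I$. By the Nishimori identity, both $n^{-1}\sum_jm_j^{\mathcal I}s_j^T$ and $n^{-1}\sum_jm_j^{\mathcal I}(m_j^{\mathcal I})^T$ tend to $qI$. For $i\in\mathcal I$, put
\[
b_i=\theta\sum_{j\notin\mathcal I}Y_{ij}m_j^{\mathcal I},\qquad
\widetilde m_i=\frac{\sum_av_ae^{\ip{b_i}{v_a}}}{\sum_ae^{\ip{b_i}{v_a}}}.
\]
Given $S$ and the observations of the smaller system, the $b_i$ with $i\in\mathcal I$ are independent Gaussians. Their means are $\theta^2qs_i+o(1)$ and their covariance is $\theta^2qI+o(1)$. Apply the law of large numbers in each block, and average over the blocks. The empirical law of $(\widetilde m_i,s_i)$ then tends to the law of $(m_*,s)$.

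{\it Step 2: bands of labelings.}
Fix a small $\delta>0$ and put $\ell=\lceil1/\delta\rceil$. Constants below do not depend on $\delta$. Partition $\Delta$ into $O(\delta^{-r})$ cells of diameter at most $\delta$, with positive $\mu$-measure and null boundaries. Round each point to the $\mu$-barycenter of its cell. This changes $\mathcal E$ by $O(\delta)$. It maps $\mathcal O$ onto a single permutation orbit $\overline{\mathcal O}$, of size at most $e^{Cn\log(1/\delta)}$. Rounding $\widetilde m$ and changing $o(n)$ rows gives an element $m'\in\overline{\mathcal O}$ that depends only on $(Y,y)$.

Let $\overline m_*$ be the rounding of $m_*$, and put $\kappa_\delta=\E\log(1+\ip{\overline m_*}s)$. Since $\E[s\mid\overline m_*]=\overline m_*$, this is the mutual information between $s$ and $\overline m_*$. By continuity of entropy,
\begin{equation}\label{kappa}
\kappa_\delta\to\theta^2rq/2-\psi(\theta^2qI)\qquad(\delta\to0).
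\end{equation}

For $m\in\overline{\mathcal O}$, let $\mathcal B(m)$ be the set of $\ell$-tuples of label matrices $\sigma^a=m+\xi^a$ such that, for all $a,b\le\ell$,
\begin{gather*}
\|(\xi^a)^T\xi^b/n-1_{a=b}(1-q)I\|_\rF\le C_0\delta,\qquad
\|(\sigma^a)^T\sigma^a/n-I\|_\rF\le\delta,\\
\prod_i(1+\ip{m_i}{\sigma_i^a})\ge e^{n(\kappa_\delta-\delta)} .
\end{gather*}
Take $C_0$ large. By Step 1 and the Nishimori identity, with probability tending to one, $\ell$ independent samples from $\pi'$ form a tuple in $\mathcal B(m')$ that also satisfies $\|S^T\xi^a/n\|_\rF\le C_0\delta$ for all $a$. In particular, all the sets $\mathcal B(m)$ are nonempty for large $n$.

On $\mathcal B(m)$,
\begin{equation}\label{small}
\Big\|\frac1\ell\sum_a\xi^a\Big\|_\rF^2\le C\delta n,\qquad
\Big\|\frac1\ell\sum_a\xi^a(\xi^a)^T\Big\|_\rF^2\le C\delta n^2 .
\end{equation}
Expanding $H$ around $m$ therefore gives
\begin{equation}\label{expand}
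\begin{split}
\frac1{n\ell}\sum_aH(\sigma^a)={}&\mathcal E(m)+\frac\theta{2n\ell}\sum_a\ip W{\xi^a(\xi^a)^T}\\
&+\frac{\theta^2}{2\ell}\sum_a\|S^T\xi^a/n\|_\rF^2-\frac{\theta^2r}4+O(\sqrt\delta).
\end{split}
\end{equation}

{\it Step 3: the noise contributes equally to all bands.}
Define
\[
T(m)=\frac1{n\ell}\log\Big[K^{-n\ell}\sum_{\mathcal B(m)}\exp\Big(\frac\theta2\sum_a\ip W{\xi^a(\xi^a)^T}\Big)\Big].
\]
By permutation invariance, its mean $\overline T$ is the same for all fixed $m\in\overline{\mathcal O}$. By \eqref{small}, $T(m)$ is $C\sqrt{\delta/n}$-Lipschitz in $W_0$. Put $\omega=\sqrt{\delta\log(1/\delta)}$. Gaussian concentration and a union bound give, with probability tending to one,
\[
\max_{m\in\overline{\mathcal O}}|T(m)-\overline T|\le C\omega .
\]

By \eqref{density}, the tuples around $m'$ described in Step 2 have $\pi^{\otimes\ell}$-mass $e^{-o(n)}$. Summing the exponential of $n\ell$ times \eqref{expand} over them yields
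\begin{equation}\label{pilot}
n^{-1}\log Z\le\mathcal E(m')+\overline T-\theta^2r/4+C\omega .
\end{equation}
For a general $m\in\overline{\mathcal O}$, drop the nonnegative third term of \eqref{expand} and use \eqref{pilot}. This gives, simultaneously for all $m$,
\begin{equation}\label{mass}
\frac1{n\ell}\log\pi^{\otimes\ell}(\mathcal B(m))\ge\mathcal E(m)-\mathcal E(m')-C\omega .
\end{equation}

{\it Step 4: the overlap.}
Call $\sigma$ bad if $|\|S^T\sigma/n\|_\rF^2-rq^2|\ge\varepsilon$. By Lemmas~\ref{overlap} and~\ref{symmetry}, the bad labelings have $\pi$-mass at most $e^{-cn}$, where $c$ does not depend on $\delta$. Tuples with at least $\varepsilon\ell$ bad members thus have mass at most $2^\ell e^{-c\varepsilon\ell n}$.

Let $m$ be the rounding of an $\eta$-maximizer in $\mathcal O$. The right side of \eqref{mass} is at least $-\eta-C\omega$, which exceeds $-c\varepsilon/2$ for small $\eta$ and $\delta$. So some tuple in $\mathcal B(m)$ has fewer than $\varepsilon\ell$ bad members. By \eqref{small}, its average $\ell^{-1}\sum_a\sigma^a(\sigma^a)^T$ is within $C\sqrt\delta\,n$ of $mm^T$ in Frobenius norm. Pairing with $SS^T/n^2$ gives
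\[
\|S^Tm/n\|_\rF^2=rq^2+O(\varepsilon+\sqrt\delta).
\]
Undoing the rounding costs $O(\delta)$. This proves the first assertion.

{\it Step 5: the value.}
The product in the definition of $\mathcal B(m)$ has mean one under uniform labels. Markov's inequality gives $K^{-n\ell}|\mathcal B(m)|\le e^{-n\ell(\kappa_\delta-\delta)}$. By Jensen's inequality,
\[
\overline T\le-\kappa_\delta+\theta^2r(1-q)^2/4+O(\delta).
\]
Insert this and $n^{-1}\log Z\to f(q)$ into \eqref{pilot}, and use \eqref{kappa}. As $\delta\to0$, we obtain $\max_{\mathcal O}\mathcal E\ge\theta^2r(q-q^2/2)-o(1)$. \qed

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{bayes}}

We have $\widehat m^T\widehat m/n\to qI$ and $\widehat m^T\one/n\to0$. Lemma~\ref{univ}(c) and Proposition~\ref{rearr} give
\[
\E\|\Sigma-\widehat m\widehat m^T/n\|_\rF^2=\E\|\Sigma\|_\rF^2-2\E\|S^T\widehat m/n\|_\rF^2+rq^2+o(1)\to0 .
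\]
With \eqref{xstar}, this proves (i).

Let $x\in\R^n$ be a function of $A$ with $\|x\|^2\le n$, and let $x^\perp$ be its component orthogonal to the columns of $\widehat m$. Then $\E\|S^Tx^\perp/n\|^2=\E\ip{x^\perp}{\Sigma x^\perp}/n\to0$. Hence
\begin{equation}\label{calib}
S^Tx/n=N\,\widehat m^Tx/n+o(1),\qquad N=S^T\widehat m/(qn),\qquad\|N\|_\rF^2\to r .
\end{equation}

Take $x$ to be the indicator of the rows of $\widehat m$ within distance $\tau$ of $v_a$. These rows form a positive fraction of all rows, and the average of their $s_i$ lies in $\Delta$. Since $\tau$ is arbitrary, ${\rm dist}(Nv_a,\Delta)\to0$.

Suppose that a matrix $N_0$ maps $\Delta$ into itself and has $K^{-1}\sum_a|N_0v_a|^2=\|N_0\|_\rF^2=r$. Then it maps each vertex to a vertex. The images sum to zero, so $N_0$ permutes the vertices. By compactness, $N$ is within $o(1)$ of such a permutation, which is an orthogonal map.

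For (ii), apply \eqref{calib} to the columns of $U$, where $X=UU^T/n$. This gives $\ip X{X^*}=\ip X{\one\one^T+\widehat m\widehat m^T}/n+o(1)$. The matrix $(\one\one^T+\widehat m\widehat m^T)/n$ has trace $1+rq+o(1)$ and dominates $qX^\circ$. Therefore
\[
1+rq-\ip X{X^*}\ge q\ip{I-X}{X^\circ}-o(1)=\tfrac q2\|X-X^\circ\|_\rF^2-o(1).
\]

For (iii), apply \eqref{calib} to the indicators of the estimated classes $\{i:\widehat c_i=a\}$. After a permutation of the true names,
\[
\frac1n\#\{i:\widehat c_i=a,\ c_i=b\}=\frac1n\sum_{i:\widehat c_i=a}\frac{1+\ip{\widehat m_i}{v_b}}K+o(1).
\]
The accuracy is thus at most $n^{-1}\sum_i\max_b(1+\ip{\widehat m_i}{v_b})/K+o(1)=\alpha+o(1)$, and the stated labels attain this value.

If $q=0$, Lemma~\ref{univ}(c) gives $S^Tx/n\to0$ for every such $x$. The same computation then gives accuracy $1/K+o(1)$. \qed

\subsection{Proof of Theorem~\ref{main}}

Apply Proposition~\ref{rowlaw} to $\nu_*$ with a small $\eta$. A minimizer has the form $\widehat X=UU^T/n$, with rows bounded independently of $\eta$. An optimal coupling of two empirical laws on $n$ points can be taken to be a permutation. Hence, for large $n$, some $m\in\mathcal O$ satisfies
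\[
\|U-(\one,m/\sqrt q)\|_\rF\le2\eta\sqrt n .
\]
By Lemma~\ref{univ}(a), uniformly over permutation matrices $P$,
\[
\ip Y{P\widehat XP^T}=\frac{\one^TY\one}n+\frac2{\theta q}\mathcal E(Pm)+O(\sqrt\eta).
\]
The penalty, the trace and $\one^TX\one$ are invariant under $X\mapsto PXP^T$. Global optimality therefore forces the left side to be largest at $P=I$. So $m$ is an $O(\sqrt\eta)$-maximizer of $\mathcal E$ on $\mathcal O$. By \eqref{xstar},
\[
\ip{\widehat X}{X^*}\ge1+\|S^Tm/n\|_\rF^2/q-O(\eta)-o(1).
\]
For small $\eta$, Proposition~\ref{rearr} gives the first inequality of \eqref{goal} with any prescribed tolerance. The second follows from Theorem~\ref{bayes}(ii), applied to a minimizer farthest from $X^\circ$.

It remains to decode. If $\widehat X$ is close to $X^\circ$, then each of its factors is close, in the norm $\|\cdot\|_\rF/\sqrt n$, to $(\one,\widehat m/\sqrt q)O$ for some orthogonal $O$. For the factor chosen by the decoder, $O$ nearly preserves $\nu_*$. By compactness, $O$ is close to an exact symmetry of $\nu_*$. Such a symmetry permutes the vertices $(1,v_a/\sqrt q)$ of the support, so it only renames the classes. Since $\mu$ gives no mass to ties, the decoded labels agree with those of Theorem~\ref{bayes}(iii), up to renaming, on all but an arbitrarily small fraction of the vertices. \qed

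\subsection{Proof of Theorem~\ref{two}}

Here $r=1$, $\E\zeta=\E\zeta^2=q$, and $|m_*|$ has the law of $|\zeta|$. Put
\[
a_j=\frac1{2j(2j-1)},\qquad\gamma_j=\E\zeta^{2j},\qquad J_k(t)=\sum_{j\le k}a_jt^{2j}.
\]
As $k\to\infty$, $J_k$ increases to the Legendre transform $J$ of $\log\cosh$. Define
\[
\chi(M)=\E\log\cosh(\theta^2M+\theta\sqrt q\,z)-\theta^2M^2/2 .
\]
The identity $\log\cosh b=b\tanh b-J(\tanh b)$ and Gaussian integration by parts give
\begin{equation}\label{chi}
\chi(q)=\theta^2(q-q^2/2)-\E J(\zeta).
\end{equation}

The odd function $M\mapsto\E\tanh(\theta^2M+\theta\sqrt qz)$ is strictly concave on $(0,\infty)$. Indeed, its derivative is a convolution of even log-concave functions, and is analytic and nonconstant. The function fixes $0$ and $q$. Hence the only maximizers of $\chi$ are $\pm q$.

{\it Reduction to a vector.}
Up to a positive factor and an additive constant, \eqref{rpma} maximizes
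\[
\frac{\theta qp}{2D}(\one^TX\one-n)+\frac{\theta q}2\ip YX-\frac1{2n^2}\sum_{i,j}V_k\big(q(nX_{ij}-1)\big),
\]
minus a multiple of the bounded penalty. At the projection onto ${\rm span}(\one,\widehat m)$, the bounded penalty vanishes for large $n$. By Proposition~\ref{rearr} and $\one^TY\one=o(n)$, the value there is at least
\begin{equation}\label{ref}
\theta^2(q-q^2/2)-\tfrac12\sum_{j\le k}a_j\gamma_j-o(1).
\end{equation}

Comparison with this projection in \eqref{rpma} gives $n^3\sum g_{-B,B}(n\widehat X_{ij})=O(n)$, so $n\widehat X_{ii}\le B+1$. Write $\widehat X=(uu^T+mm^T/q)/n$, with $m\perp\one$, $m\perp u$, $\|m\|^2=qn$, $\|u\|^2=n$ and $\ip u\one\ge0$. All entries of $u$ and $m$ are bounded by $B'=\sqrt{B+1}$, so $\ip Y{\widehat X}=O(1)$ by Lemma~\ref{univ}(a). Since $np/D\to\infty$, the first term forces $\|u-\one\|^2=o(n)$.

With $t_j=n^{-1}\sum_im_i^{2j}$, the value at $\widehat X$ is therefore at most
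\[
\mathcal E(m)-\sum_{j\le k}\frac{a_jt_j^2}{2\gamma_j}+o(1).
\]
Now use $t_j^2/(2\gamma_j)\ge t_j-\gamma_j/2$. Comparison with \eqref{ref} and \eqref{chi} gives
\begin{equation}\label{tap}
\mathcal E(m)-\frac1n\sum_iJ_k(m_i)\ge\chi(q)-o(1).
\end{equation}

{\it Gaussian comparison.}
For $m,m'$ on the sphere $\|m\|^2=qn$, the increment of the Gaussian process $\frac\theta2\ip W{mm^T}$ has variance
\[
\frac{\theta^2}n\big(q^2n^2-\ip m{m'}^2\big)\le\theta^2q\|m-m'\|^2 .
\]
By the Sudakov--Fernique inequality, replacing this process by $\theta\sqrt q\sum_iz_im_i$ can only increase an expected supremum. This remains true when a deterministic function is added to both processes.

On the slab $|\ip Sm/n-M|\le\tau$, the signal part of $\mathcal E(m)$ is at most $\theta^2M\ip Sm/n-\theta^2M^2/2+\theta^2\tau^2/2$. By Lemma~\ref{univ}(b), the supremum of the left side of \eqref{tap} over the bounded vectors of the sphere in this slab is at most
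\[
\E\max_{|t|\le B'}\big\{(\theta^2M+\theta\sqrt qz)t-J_k(t)\big\}-\frac{\theta^2M^2}2+\frac{\theta^2\tau^2}2+o(1).
\]
As $k\to\infty$, the sum of the first two terms decreases to $\chi(M)$. By Dini's theorem, the convergence is uniform on $[-1,1]$.

Cover $[-1,1]$ by finitely many thin slabs. For all large $k$, \eqref{tap} forces $|\ip Sm|/n$ to lie within any prescribed distance of $q$. Since $\ip{\widehat X}{X^*}\ge1+(\ip Sm/n)^2/q-o(1)$, the first inequality of \eqref{goal} follows. The remaining conclusions follow as in Theorem~\ref{main}. \qed

\subsection{Proof of Corollary~\ref{hard}}

The empirical law of the entries of $nX^\circ$ tends to the law of $1+\ip{m_*}{m_*'}/q$, where $m'_*$ is an independent copy of $m_*$. This law has no atoms. Its support is $[1-1/q,\,1+r/q]$, which extends beyond both ends of $[0,K]$ because $q<1$. Each of the three conditions therefore keeps $\|X-X^\circ\|_\rF$ bounded away from zero. Theorem~\ref{bayes}(ii) completes the proof. \qed

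\end{document}
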